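\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Short Proof of Iterate and Objective Convergence\\ of Plug-and-Play Algorithms}
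\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) methods reconstruct an image by running ISTA or ADMM with a denoiser in place of one proximal step. Nair, Gavaskar and Chaudhury proved that, for a diagonalizable linear denoiser with spectrum in $[0,1]$ and a matching inner product, both methods converge to a minimizer of a convex objective, and the objective values converge to the minimum. We give an elementary proof of this result under the same hypotheses. One lemma covers both algorithms: PnP-ADMM satisfies its hypothesis exactly, and PnP-ISTA satisfies it with summable errors. The main step bounds the iterates by Jensen's inequality, so no fixed point or Lagrange multiplier has to be found beforehand. The proof does not use averaged or monotone operators, the Baillon--Haddad theorem, duality, or the subdifferential sum rule.
\end{abstract}

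\section{Introduction}

An image is commonly recovered from degraded measurements by solving
\begin{equation}
\label{eq:model}
\min_{\bx\in\R^n}\ f(\bx)+g(\bx),
\end{equation}
where the data-fidelity $f$ measures disagreement with the measurements and the regularizer $g$ encodes a prior. The iterative shrinkage thresholding algorithm (ISTA) and the alternating direction method of multipliers (ADMM) access $g$ only through its proximal operator. Plug-and-play (PnP) methods \cite{VBW,Sreehari} put a denoiser $D$ in the place of this operator. One then has to ask whether the iterates still converge, and whether their limit solves a problem of the form \eqref{eq:model}.

\subsection{Motivation}

Nair, Gavaskar and Chaudhury answered both questions for a class $\Lin$ of linear denoisers that contains nonlocal means with fixed weights \cite[Theorems 3.9 and 3.10]{NGC}. Their proof passes through operator theory. A characterization of linear proximal maps shows that $D$ is averaged. Each algorithm is then written as the iteration of an averaged operator. For ISTA this takes the cocoercivity of $\nabla f$ (the Baillon--Haddad theorem) and a theorem on compositions, and for ADMM it takes the nonexpansiveness of reflected proximal maps. The subdifferential sum rule matches fixed points with minimizers, once for each algorithm. The Krasnosel'ski\u{\i}--Mann theorem then gives convergence. Our aim is to reach the same conclusions directly from the definition of convexity.

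\subsection{Prior work}

For symmetric denoisers, the existence of a regularizer was shown in \cite{Sreehari} and its formula was found in \cite{Teodoro}. Gavaskar, Athalye and Chaudhury \cite{GAC} extended the formula to all of $\Lin$, and we use their construction. They obtain convergence by quoting the classical theorems for FISTA and ADMM. Contraction arguments give linear rates for certain quadratic $f$ \cite{Sinha}, but do not cover general convex $f$.

The shortest joint treatment of the two base algorithms that we know is the direct proof, by Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT}, of the convergence of Davis--Yin splitting \cite{DY3}. It is set in the wider context of monotone operators and starts from a cocoercive map and a fixed point. To apply it here, one still needs the Baillon--Haddad theorem, the sum rule, and an argument for the objective values. The algorithms can also be treated separately. For ISTA, the decrease of the objective can replace cocoercivity \cite{BN,Salzo}, an idea that we borrow. ADMM then needs a convergence proof of its own, and the standard ones \cite{EB,Boyd} start from a primal--dual solution.

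The work closest to our main lemma is the function-value analysis of Douglas--Rachford splitting. With $\eps_k=0$, inequality \eqref{eq:step} below is Lemma 4 of Ryu, Liu and Yin \cite{RLY}, which follows Davis and Yin \cite{DY}. In \cite{RLY} it is summed without assuming a fixed point. Together with strong duality and the asymptotic theory of nonexpansive maps, this gives convergence of the averaged objective values. Applying Jensen's inequality to such sums is the usual way to derive ergodic rates \cite{HY,DY}. Our variable $\bu_k$ is the classical Douglas--Rachford variable \cite{EB}, and we pass from a subsequence to the whole sequence by the standard quasi-Fej\'er argument. Finally, Svaiter \cite{Svaiter} treats forward--backward splitting as an inexact proximal point method, and a different link between forward--backward and Douglas--Rachford steps appears in \cite{PSB}.

\subsection{Contribution}

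The convergence theorems are those of \cite{NGC}. We contribute a proof, which rests on two observations that we have not seen used in this way.
\begin{enumerate}
\item \emph{A minimizer alone bounds the iterates.} ADMM evaluates $f$ and $g$ at different points, and the differences telescope. After one point is added to each list, the two lists have the same weighted mean. Jensen's inequality then bounds the squared distance of the iterate from a minimizer by an affine function of that distance. This replaces the sum rule and both correspondences between fixed points and minimizers.
\item \emph{ISTA is ADMM with summable errors.} The condition on the step size makes the objective decrease, and the decrease controls the errors. This replaces cocoercivity, the composition theorem, and a second convergence argument.
\end{enumerate}

\subsection{Organization}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the main lemma and the two theorems, and Section \ref{sec:conclusion} concludes. All proofs are in Section \ref{sec:proofs}.

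\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

Throughout, $\inner{\cdot}{\cdot}$ is an inner product on $\R^n$, not necessarily the standard one, and $\norm{\cdot}$ is its norm. Gradients and proximal operators refer to this inner product. Thus the derivative of $f$ at $\bx$ is the map $\bv\mapsto\inner{\nabla f(\bx)}{\bv}$.

\subsection{Basic Definitions}

\begin{definition}
For a closed, proper and convex $h:\R^n\to\R\cup\{\infty\}$, the point $\prox_h(\bw)$ is the unique minimizer of $h(\cdot)+\frac12\norm{\cdot-\bw}^2$. A differentiable $f:\R^n\to\R$ is $\beta$-smooth if $\nabla f$ is $\beta$-Lipschitz.
\end{definition}

We take for granted Jensen's inequality for finite sums, the Bolzano--Weierstrass theorem, and the facts that a real-valued convex function on $\R^n$ is continuous and, if differentiable, lies above its tangent planes. The next two inequalities are also standard, but we include their proofs.

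\begin{lemma}
\label{lem:basic}
\begin{enumerate}[(a)]
\item If $\ba=\prox_h(\bw)$, then $h(\ba)$ is finite and, for all $\bq$,
\begin{equation}
\label{eq:prox}
h(\bq)\geqslant h(\ba)+\inner{\bw-\ba}{\bq-\ba}.
\end{equation}
\item If $f$ is convex and $\beta$-smooth, then for all $\bx,\ba,\bq$,
\begin{equation}
\label{eq:smooth}
f(\bq)\geqslant f(\ba)+\inner{\nabla f(\bx)}{\bq-\ba}-\frac{\beta}{2}\norm{\ba-\bx}^2.
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Algorithms}

Let $D:\R^n\to\R^n$ be a denoiser and let $\rho>0$. PnP-ISTA starts from $\bx_0$ and sets
\begin{equation}
\label{eq:ista}
\bx_{k+1}=D\big(\bx_k-\rho^{-1}\nabla f(\bx_k)\big).
\end{equation}
PnP-ADMM starts from $\by_0,\bz_0$ and sets
\begin{equation}
\label{eq:admm}
\bx_{k+1}=\prox_{\rho^{-1}f}(\by_k-\bz_k),\qquad
\by_{k+1}=D(\bx_{k+1}+\bz_k),\qquad
\bz_{k+1}=\bz_k+\bx_{k+1}-\by_{k+1}.
\end{equation}

\section{Convergence Analysis}
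\label{sec:main}

The analysis has three parts:
\begin{itemize}
\item every denoiser in $\Lin$ has a convex regularizer;
\item one inequality on a sequence forces iterate and objective convergence;
\item both algorithms produce such a sequence.
\end{itemize}

\begin{definition}[\cite{NGC}]
The class $\Lin$ consists of the maps $D(\bx)=\W\bx$ with $\W=\V\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\V^{-1}$, where $\V\in\R^{n\times n}$ is invertible and each $\lambda_i\in[0,1]$. For any such $\V$, the inner product $\inner{\bx}{\by}=(\V^{-1}\bx)^\top(\V^{-1}\by)$ is said to be induced by $D$.
\end{definition}

From now on, $D\in\Lin$ and the inner product is induced by $D$.

\begin{proposition}[\cite{NGC,GAC}]
\label{prop:reg}
There is a closed, proper and convex function $g_D$ such that $D=\prox_{g_D}$.
\end{proposition}

Fix any such $g_D$. As in \cite{NGC}, our standing assumptions are that $f:\R^n\to\R$ is convex and that
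\[
F=f+\rho g_D
\]
has a minimizer $\bx^\ast$. The value $p^\ast=F(\bx^\ast)$ is finite because $g_D$ is proper.

Replacing $f$ by $f/\rho$, and $\beta$ by $\beta/\rho$, leaves \eqref{eq:ista} and \eqref{eq:admm} unchanged and divides $F$ by $\rho$. It is therefore enough to treat $\rho=1$, and we state the main lemma in this case.

\begin{lemma}
\label{lem:main}
Let $\rho=1$. Given a sequence $(\bu_k)_{k\geqslant1}$ in $\R^n$, put
\[
\by_k=D(\bu_k),\qquad \bd_k=\bu_{k+1}-\bu_k,\qquad \ba_k=\by_k+\bd_k.
\]
Suppose that there are $\eps_k\geqslant0$ with $\sum_k\eps_k<\infty$ such that, for all $k\geqslant1$ and $\bq\in\R^n$,
\begin{equation}
\label{eq:hyp}
f(\bq)\geqslant f(\ba_k)+\inner{\by_k-\bu_{k+1}}{\bq-\ba_k}-\eps_k.
\end{equation}
Then $(\bu_k)$ converges, $(\by_k)$ converges to a minimizer of $F$, and $F(\by_k)\to p^\ast$.
\end{lemma}

In both algorithms, $\bu_k$ is the $k$th input to the denoiser. For PnP-ADMM, \eqref{eq:hyp} is an instance of \eqref{eq:prox}, with $\eps_k=0$. For PnP-ISTA, it is an instance of \eqref{eq:smooth}, with $\eps_k=\frac{\beta}{2}\norm{\bd_k}^2$. This yields Theorems 3.9 and 3.10 of \cite{NGC}, which read as follows under the standing assumptions.

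\begin{theorem}
\label{thm:ista}
Let $f$ be $\beta$-smooth and let $\rho>\beta/2$. For every $\bx_0\in\R^n$, the iterates \eqref{eq:ista} satisfy:
\begin{enumerate}[(a)]
\item $(\bx_k)$ converges to a minimizer of $f+\rho g_D$;
\item $f(\bx_k)+\rho g_D(\bx_k)\to p^\ast$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:admm}
For every $\rho>0$ and $\by_0,\bz_0\in\R^n$, the iterates \eqref{eq:admm} satisfy:
\begin{enumerate}[(a)]
\item $(\by_k)$ converges to a minimizer of $f+\rho g_D$;
\item $f(\by_k)+\rho g_D(\by_k)\to p^\ast$.
\end{enumerate}
Moreover, $(\bz_k)$ converges, and $(\bx_k)$ has the same limit as $(\by_k)$.
\end{theorem}

The matrix $\W$ may be singular and non-symmetric, the minimizer need not be unique, and $f$ need not be differentiable in Theorem \ref{thm:admm}. The assumption $D\in\Lin$ enters only through Proposition \ref{prop:reg} and the continuity of $D$. The proof does need an objective. Hence the intermediate results of \cite{NGC} on general averaged denoisers (Theorems 3.5 and 3.6 there) are bypassed and not reproved.

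\section{Conclusion}
\label{sec:conclusion}

Iterate and objective convergence of PnP-ISTA and PnP-ADMM follow from the single inequality \eqref{eq:hyp}. The proof makes direct use of the fact that $f$ is real-valued: an upper bound for $f$ on one ball around a minimizer keeps the iterates bounded. The Lagrange multiplier, which the usual proofs need at the outset, then appears as a limit of the iterates.

\section{Appendix}
\label{sec:proofs}

In this section $\rho=1$ and $g=g_D$, so that $F=f+g$.

\subsection{Proof of Lemma \ref{lem:basic}}

(a) The value $h(\ba)$ is finite because $h$ is proper, and we may assume that $h(\bq)$ is finite. For $\tau\in(0,1)$, compare the minimizer $\ba$ with $\ba+\tau(\bq-\ba)$. By convexity of $h$,
\[
0\leqslant\tau\big(h(\bq)-h(\ba)\big)+\tau\inner{\ba-\bw}{\bq-\ba}+\frac{\tau^2}{2}\norm{\bq-\ba}^2.
\]
Divide by $\tau$ and let $\tau\to0$.

(b) We have $f(\bq)\geqslant f(\bx)+\inner{\nabla f(\bx)}{\bq-\bx}$ and
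\[
f(\ba)=f(\bx)+\int_0^1\inner{\nabla f(\bx+\tau(\ba-\bx))}{\ba-\bx}\,d\tau
\leqslant f(\bx)+\inner{\nabla f(\bx)}{\ba-\bx}+\frac{\beta}{2}\norm{\ba-\bx}^2.
\]
Subtracting gives \eqref{eq:smooth}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:reg}}

If $\lambda_i>0$, let $g_i(t)=\frac12(\lambda_i^{-1}-1)t^2$. If $\lambda_i=0$, let $g_i(0)=0$ and $g_i(t)=\infty$ for $t\neq0$. In both cases $g_i$ is closed, proper and convex, and $g_i(t)+\frac12(t-s)^2$ is smallest at $t=\lambda_is$. The coordinates $(\V^{-1}\bx)_i$ are orthonormal, and $D$ multiplies the $i$th one by $\lambda_i$. Hence $D$ is the proximal operator of $\bx\mapsto\sum_ig_i\big((\V^{-1}\bx)_i\big)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:main}}

Since $\by_k=\prox_g(\bu_k)$, the value $g(\by_k)$ is finite and \eqref{eq:prox} gives
\begin{equation}
\label{eq:g}
g(\bq)\geqslant g(\by_k)+\inner{\bu_k-\by_k}{\bq-\by_k}.
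\end{equation}
Adding \eqref{eq:hyp} and using $\ba_k=\by_k+\bd_k$, we get, for all $\bq$,
\begin{equation}
\label{eq:step}
f(\ba_k)+g(\by_k)+\inner{\bd_k}{\bu_{k+1}-\bq}\leqslant F(\bq)+\eps_k.
\end{equation}
We will combine this with the identity
\begin{equation}
\label{eq:square}
2\inner{\bd_k}{\bu_{k+1}-\bq}=\norm{\bu_{k+1}-\bq}^2-\norm{\bu_k-\bq}^2+\norm{\bd_k}^2.
\end{equation}

\emph{Step 1: $(\bu_k)$ is bounded and $\bd_k\to\mathbf{0}$.}
Let $C=\max_{\norm{\bv}\leqslant1}f(\bx^\ast-\bv)-f(\bx^\ast)$, which is finite because $f$ is continuous. Fix $N\geqslant1$, and write $\bu_{N+1}-\bu_1=t\bv$ with $t\geqslant0$ and $\norm{\bv}=1$. Since $\sum_{k=1}^N(\ba_k-\by_k)=t\bv$, the following two weighted means are equal:
\[
\bc:=\frac{\ba_1+\dots+\ba_N+t(\bx^\ast-\bv)}{N+t}=\frac{\by_1+\dots+\by_N+t\bx^\ast}{N+t}.
\]
Apply Jensen's inequality to $f$ with the first mean and to $g$ with the second. As $f(\bx^\ast-\bv)+g(\bx^\ast)\leqslant p^\ast+C$, we obtain
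\[
(N+t)p^\ast\leqslant(N+t)F(\bc)\leqslant\sum_{k=1}^N\big(f(\ba_k)+g(\by_k)\big)+t(p^\ast+C).
\]
So the sum on the right is at least $Np^\ast-Ct$. Summing \eqref{eq:step} over $k\leqslant N$ with $\bq=\bx^\ast$, and using \eqref{eq:square}, we find
\[
\norm{\bu_{N+1}-\bx^\ast}^2+\sum_{k=1}^N\norm{\bd_k}^2
\leqslant\norm{\bu_1-\bx^\ast}^2+2C\norm{\bu_{N+1}-\bu_1}+2\sum_{k=1}^\infty\eps_k.
\]
The left side grows at least quadratically in $\norm{\bu_{N+1}}$ and the right side at most linearly, with constants independent of $N$. Hence $(\bu_k)$ is bounded. The same inequality now gives $\sum_k\norm{\bd_k}^2<\infty$.

\emph{Step 2: the iterates converge.}
Let $\bu_k\to\bar\bu$ along a subsequence, and put $\bar\by=D(\bar\bu)$. Along this subsequence, $\bu_{k+1}\to\bar\bu$ and $\by_k,\ba_k\to\bar\by$. Taking the limit in \eqref{eq:hyp}, and applying \eqref{eq:prox} to $\bar\by=\prox_g(\bar\bu)$, we have for all $\ba$ and $\by$
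\[
f(\ba)\geqslant f(\bar\by)-\inner{\bar\bu-\bar\by}{\ba-\bar\by},\qquad
g(\by)\geqslant g(\bar\by)+\inner{\bar\bu-\bar\by}{\by-\bar\by}.
\]
Their sum is
\begin{equation}
\label{eq:lower}
f(\ba)+g(\by)\geqslant F(\bar\by)-\inner{\bar\bu-\bar\by}{\ba-\by}.
\end{equation}
The case $\ba=\by$ shows that $\bar\by$ minimizes $F$. The case $(\ba,\by)=(\ba_k,\by_k)$, inserted in \eqref{eq:step} with $\bq=\bar\by$, gives $\inner{\bd_k}{\bu_{k+1}-\bar\bu}\leqslant\eps_k$ for every $k\geqslant1$. By \eqref{eq:square},
\[
\norm{\bu_m-\bar\bu}^2\leqslant\norm{\bu_k-\bar\bu}^2+2\sum_{j\geqslant k}\eps_j\qquad(m\geqslant k).
\]
The right side tends to $0$ as $k$ runs through the subsequence. Thus the whole sequence $(\bu_k)$ converges to $\bar\bu$, and $\by_k\to\bar\by$.

\emph{Step 3: the objective converges.}
By \eqref{eq:g} with $\bq=\bar\by$,
\[
p^\ast\leqslant F(\by_k)\leqslant f(\by_k)+g(\bar\by)+\inner{\bu_k-\by_k}{\by_k-\bar\by},
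\]
and the right side tends to $F(\bar\by)=p^\ast$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:ista}}

Since $\rho=1$, we have $\beta<2$. For $k\geqslant1$, let $\bu_k=\bx_{k-1}-\nabla f(\bx_{k-1})$. In the notation of Lemma \ref{lem:main}, $\by_k=\bx_k$ and $\by_k-\bu_{k+1}=\nabla f(\bx_k)$. So \eqref{eq:smooth} with $\bx=\bx_k$ and $\ba=\ba_k$ is \eqref{eq:hyp} with $\eps_k=\frac{\beta}{2}\norm{\bd_k}^2$.

To see that these errors are summable, take $\bq=\bx_k$ and $\ba=\bx_{k+1}$ in both parts of Lemma \ref{lem:basic}:
\begin{align*}
f(\bx_k)&\geqslant f(\bx_{k+1})+\inner{\nabla f(\bx_k)}{\bx_k-\bx_{k+1}}-\tfrac{\beta}{2}\norm{\bx_k-\bx_{k+1}}^2,\\
g(\bx_k)&\geqslant g(\bx_{k+1})+\inner{\bx_k-\nabla f(\bx_k)-\bx_{k+1}}{\bx_k-\bx_{k+1}}.
\end{align*}
Adding gives $F(\bx_k)\geqslant F(\bx_{k+1})+(1-\beta/2)\norm{\bx_k-\bx_{k+1}}^2$. As $F(\bx_1)$ is finite and $F\geqslant p^\ast$, it follows that $\sum_k\norm{\bx_k-\bx_{k+1}}^2<\infty$. Since $\norm{\bd_k}\leqslant(1+\beta)\norm{\bx_k-\bx_{k-1}}$, we have $\sum_k\eps_k<\infty$, and Lemma \ref{lem:main} gives (a) and (b). \hfill$\blacksquare$

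\subsection{Proof of Theorem \ref{thm:admm}}

For $k\geqslant1$, let $\bu_k=\bx_k+\bz_{k-1}$. By \eqref{eq:admm}, $\by_k=D(\bu_k)$ and $\bu_k=\by_k+\bz_k$. Hence $\bd_k=\bx_{k+1}-\by_k$, and so $\ba_k=\bx_{k+1}=\prox_f(\by_k-\bz_k)$. Since $(\by_k-\bz_k)-\bx_{k+1}=\by_k-\bu_{k+1}$, inequality \eqref{eq:prox} is \eqref{eq:hyp} with $\eps_k=0$. Lemma \ref{lem:main} gives (a), (b) and the convergence of $(\bu_k)$. The last assertion follows from $\bz_k=\bu_k-\by_k$ and $\bx_{k+1}=\by_k+\bd_k$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{VBW} S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

\bibitem{Sreehari} S. Sreehari \emph{et al.}, ``Plug-and-play priors for bright field electron tomography and sparse interpolation,'' \emph{IEEE Trans. Comput. Imaging}, vol. 2, 2016.

\bibitem{NGC} P. Nair, R. G. Gavaskar, and K. N. Chaudhury, ``Fixed-point and objective convergence of plug-and-play algorithms,'' arXiv:2104.10348, 2021.

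\bibitem{Teodoro} A. M. Teodoro, J. M. Bioucas-Dias, and M. A. T. Figueiredo, ``A convergent image fusion algorithm using scene-adapted Gaussian-mixture-based denoising,'' \emph{IEEE Trans. Image Process.}, vol. 28, 2019.

\bibitem{GAC} R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury, ``On plug-and-play regularization using linear denoisers,'' arXiv:2105.05177, 2021.

\bibitem{Sinha} A. Sinha, B. Kumar, C. D. Athalye, and K. N. Chaudhury, ``Linear convergence of plug-and-play algorithms with kernel denoisers,'' arXiv:2505.15318, 2025.

\bibitem{AT} F. J. Arag\'on-Artacho and D. Torregrosa-Bel\'en, ``A direct proof of convergence of Davis--Yin splitting algorithm allowing larger stepsizes,'' arXiv:2108.01318, 2021.

\bibitem{DY3} D. Davis and W. Yin, ``A three-operator splitting scheme and its optimization applications,'' \emph{Set-Valued Var. Anal.}, vol. 25, 2017.

\bibitem{BN} J. Y. Bello Cruz and T. T. A. Nghia, ``On the convergence of the forward-backward splitting method with linesearches,'' arXiv:1501.02501, 2015.

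\bibitem{Salzo} S. Salzo, ``The variable metric forward-backward splitting algorithm under mild differentiability assumptions,'' \emph{SIAM J. Optim.}, vol. 27, 2017.

\bibitem{EB} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol. 55, pp. 293--318, 1992.

\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol. 3, 2011.

\bibitem{RLY} E. K. Ryu, Y. Liu, and W. Yin, ``Douglas--Rachford splitting and ADMM for pathological convex optimization,'' arXiv:1801.06618, 2018.

\bibitem{DY} D. Davis and W. Yin, ``Convergence rate analysis of several splitting schemes,'' arXiv:1406.4834, 2014.

\bibitem{HY} B. He and X. Yuan, ``On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method,'' \emph{SIAM J. Numer. Anal.}, vol. 50, 2012.

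\bibitem{Svaiter} B. F. Svaiter, ``A class of Fej\'er convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method,'' arXiv:1204.1353, 2012.

\bibitem{PSB} P. Patrinos, L. Stella, and A. Bemporad, ``Douglas--Rachford splitting: complexity estimates and accelerated variants,'' arXiv:1407.6723, 2014.

\end{thebibliography}
\end{document}
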